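# Bandits with many optimal arms and dependent rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reservoir in which a proportion at least $p$ of the arms is optimal and every other arm is worse by at least $\Delta$. The rewards of an arm need not be independent: they form an arbitrary stationary process in $[0,1]$, whose memory $\tau$ is unknown to the learner. With few arms, memory multiplies the logarithmic regret. We show that with many optimal arms it does not. A greedy index rule that is given $p$ and $\Delta$ has regret $O((\log T+\tau)/(p\Delta))$ at every horizon $T$, and can be tuned to achieve $(1+o(1))\log(T)/(4p\Delta)$. The constant $1/4$ is the exact worst case as $p,\Delta\to0$. Dependence does have a price when the gap is unknown: the optimal coefficient of $\log T$ is then of order $(1/\Delta+\sqrt{\tau/\Delta})/p$, and we attain it knowing only $p$. Finally, with no gap and no mixing assumption, the greedy rule has regret at most $1+\sqrt{T/p}$, which is the optimal order even for independent rewards.

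## 1 Introduction

A bandit learner chooses one arm per round, observes its reward, and tries to earn as much as the best arm would have paid [20]. The standard theory relies on the fast concentration of each arm's empirical mean, which comes from the independence of its rewards. That independence often fails: a worker has good and bad spells, and a machine stays in one condition over many jobs. For such arms the classical regret bounds are multiplied by a mixing parameter, which the learner is often required to know.

De Heide, Cheshire, Ménard and Carpentier [7] found a second source of reliability. When a fixed proportion of the arms is optimal, each confidence bound only needs to hold with constant probability, because one well-behaved optimal arm is enough. Their rewards are still i.i.d. Their argument nevertheless raises a more basic question: *can independence across arms replace independence within an arm altogether?*

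We show that it can when a lower bound on the gap is known, and we find the best possible constant. When the gap is unknown, we determine how much of the cost of dependence remains.

### 1.1 Setting

An *arm* $a$ is a stationary sequence $X_1,X_2,\dots$ with values in $[0,1]$ and mean $\mu_a$. The *reservoir* is a probability distribution over the laws of such sequences. A fresh arm is obtained by drawing a law from the reservoir and then a sequence from that law, independently of everything else.

At each round $t\le T$ the learner plays a fresh arm or an earlier one, and receives the next unread term $Y_t$ of that arm's sequence. The arms are thus *rested*. The horizon $T$ is known.

**Memory.** Write $S_n=X_1+\dots+X_n$. An arm has *memory at most $\tau$* if, under its own law, for all $n,m\ge1$,
$$\big|\,\mathbb E[S_{n+m}-S_n-m\mu_a\mid X_1,\dots,X_n]\,\big|\le\tau\quad\text{almost surely.}$$
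Independent rewards have $\tau=0$. For a $\varphi$-mixing sequence one can take $\tau=\sum_k\varphi(k)$. Every stationary hidden Markov model on a finite irreducible chain, periodic or not, has finite memory.

**Problem classes.** For $p,\Delta\in(0,1]$ and $\tau\geq0$, let $\mathfrak B_{\Delta,p,\tau}$ be the set of reservoirs such that, for some $\mu^*$:

- a fresh arm has mean $\mu^*$ with probability at least $p$;
- every other arm has mean at most $\mu^*-\Delta$;
- every arm has memory at most $\tau$.

The problems of [7] belong to $\mathfrak B_{\Delta,p,0}$. As there, the learner knows $p$. None of our algorithms is given $\mu^*$ or $\tau$.

**Cumulative regret.** As is usual for rested arms [1, 24], we count the rewards actually collected:
$$R(T)=T\mu^*-\mathbb E\sum_{t=1}^TY_t .$$
For independent rewards this is the expected regret of [7]. For dependent rewards it can differ from the expected sum of the gaps of the arms played, since a learner may leave a bad arm at the end of a good spell.

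### 1.2 Contributions

The table gives the worst-case coefficient of $\log T$ over $\mathfrak B_{\Delta,p,\tau}$, for $p,\Delta\le1/8$.

| Learner | Coefficient of $\log T$ | Theorems |
|---|---|---|
| knows $\Delta$ | at most $\frac1{4p\Delta}$; at least $\frac{1-3p-2\Delta}{4p\Delta}$ if $\tau\ge1/p$ | 1, 3 |
| adapts to $\Delta$ | $\Theta\big(\frac1p\big(\frac1\Delta+\sqrt{\tau/\Delta}\big)\big)$ | 5, 6 |
| draws at most $\frac{\log T}{8p\Delta}$ arms | at least $\frac{\tau}{7p\Delta}$ | 4 |

**Known gap.** We give an index rule for which
$$R(T)\le O\Big(\frac{\log T+\tau}{p\Delta}\Big).$$
The leading term has the order of the i.i.d. lower bound of [7], and memory enters only additively.

Two facts are behind this, and neither involves $\tau$. First, an arm that is replayed only while its empirical mean is at least $\mu^*$ costs at most $\mu^*$, however long it is played. Second, a stationary optimal arm keeps its empirical mean at or above $\mu^*-x$ forever with probability at least $x$.

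The difficulty is that these facts concern different levels. To retain an optimal arm one must tolerate empirical means below $\mu^*$, and each arm shown this tolerance may cost order $\tau$. Our rule draws order $\log(T)/(p\Delta)$ arms but, without knowing $\mu^*$, extends the tolerance to only $O(1/(p\Delta))$ of them on average.

**Unknown gap.** We give an algorithm that knows only $p$ and satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le \frac Cp\Big(\frac1\Delta+\sqrt{\frac\tau\Delta}\Big).$$
A matching lower bound holds even for learners that know $\tau$. Adaptation to the gap therefore costs a constant factor when $\tau\le1/\Delta$, and a factor of order $\sqrt{\tau\Delta}$ beyond that.

Here the learner must also exclude arms that are only slightly better than those it has found, so tolerance can no longer be rationed. We instead test each arm at a random level, slightly below or slightly above $\mu^*$. A queueing identity shows that the high tests win back most of what the low tests lose to long streaks.

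**No gap and no mixing.** The rule for a known gap, tuned differently, has regret at most $1+\sqrt{T/p}$ as soon as the optimal arms are stationary (Theorem 2).

### 1.3 Related work

**Many optimal arms.** The closest work is [7]. For i.i.d. rewards and unknown $\Delta$, it proves an upper bound of order $\log(T)\log(1/\Delta)/(p\Delta)$ and a lower bound of order $\log(T)/(p\Delta)$, and it shows that one cannot adapt to $p$. At $\tau=0$, our Theorem 5 removes the factor $\log(1/\Delta)$ asymptotically. Gap-free rates were studied by Zhu and Nowak [25] and Ji et al. [15], and settled up to constants in [16]. Kalvit and Zeevi [17] treat a known number of arm types. None of these works allows rewards with memory.

**Greedy rules and restarts.** Keeping a fresh arm until it disappoints is a classical strategy for infinitely many arms [6]. Bayati et al. [5] analyse the greedy algorithm with many i.i.d. arms through the probability that a running mean never falls below a level. We take that viewpoint from them. Feige, Koren and Tennenholtz [8] use the observation that an impostor does no harm while it pays at least the target rate. Their reference sequence is adversarial, and the regret is $T/\mathrm{polylog}(T)$. Reservoirs with changing means are studied in [18, 23], where the regret is polynomial in $T$.

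**Dependent rewards and finitely many arms.** Logarithmic bounds are known for rested Markov arms [1, 24] and for $\varphi$-mixing arms [2, 13]. In these bounds on the regret against the best mean, the coefficient of $\log T$ deteriorates as mixing slows. For Markovian bandits with unobserved states, Hira et al. [14] show that rarely switching algorithms cannot guarantee logarithmic regret in general. Our notion of memory is essentially the mixing assumption of Azar, Lazaric and Brunskill [4].

**Tools.** We use the maximal ergodic inequality, with Garsia's argument [9]. We also use Lindley's recursion [21] with Kingman's squaring argument [19], and a concentration inequality of the type proved by Rio [22]. The versions we need are proved below. Our lower bounds follow [7] in changing a proportion $p$ of the reservoir. The estimate-then-verify structure of Algorithm 2 goes back at least to Graves and Lai [12]. For independent rewards, the effect of a known gap on the regret constant is studied in [10].

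## 2 Cumulative regret with a known gap

We describe the algorithm and its guarantees, then show that its leading constant is sharp. We end by showing that it could not succeed with substantially fewer arms.

### 2.1 Upper bound

Number the arms $j=1,2,\dots$ in the order in which they are drawn. Unplayed arms have slowly decreasing indices, so new arms are opened as the best available index falls. Played arms are ranked by their empirical mean $\hat\mu_j$ plus a small bonus. The bonus depends on the number $j$ of the arm and not on how often it has been pulled.

> **Algorithm 1: Seniority Greedy**
>
> **Input:** $p$, $\Lambda>0$, $\varepsilon\in[0,1]$.
>
> Set $b_j=\varepsilon/(1+p\varepsilon(j-1)/2)$. At each round, play an arm with the largest index
> $$I_j=\begin{cases}1-(j-1)/\Lambda&\text{if arm $j$ has not been played,}\\ \hat\mu_j+b_j&\text{otherwise.}\end{cases}$$

The results of this section are proved in Appendix A.

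**Theorem 1.** *Let $T\ge2$, $\gamma\in(0,1/4]$, $\varepsilon=\gamma\Delta$ and $\Lambda=\log(T)/((1-2\gamma)p\Delta)$. For every $\tau\ge0$ and every reservoir in $\mathfrak B_{\Delta,p,\tau}$, Algorithm 1 satisfies*
$$R(T)\le\frac{\mu^*(1-\mu^*)\log T}{(1-2\gamma)\,p\Delta}+\frac{20(1+\tau)}{\gamma^2p\Delta}.$$

Taking $\gamma=1/4$ gives the order $(\log T+\tau)/(p\Delta)$. Taking $\gamma=\min\{1/4,(\log T)^{-1/3}\}$ gives $\limsup R(T)/\log T\le1/(4p\Delta)$ simultaneously for all finite $\tau$.

**Theorem 2.** *Suppose only that, with probability at least $p$, the law of a fresh arm is stationary with mean at least $\mu^*$. The other arms may be arbitrary sequences in $[0,1]$. With $\varepsilon=0$ and $\Lambda=2\sqrt{T/p}$, Algorithm 1 satisfies*
$$R(T)\le1+\sqrt{T/p}.$$

**Remark 1.** By Remark 1 of [7], an i.i.d. bandit with $K$ arms, $M$ of them optimal, can be played as a reservoir with $p=M/K$. For bounded rewards, Theorem 2 thus contains the rate $\sqrt{KT/M}$ of [16]. The same reduction and the $\Omega(\sqrt{KT})$ lower bound of [3] show that the order $\sqrt{T/p}$ is optimal for $p\le1/2$ and $T\ge1/p$.

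### 2.2 Lower bound

**Theorem 3.** *Let $p,\Delta\le1/8$, $\tau\ge1/p$ and $T\ge2$. For every algorithm, some reservoir in $\mathfrak B_{\Delta,p,\tau}$ has*
$$R(T)\ge\frac{1-3p-2\Delta}{4p\Delta}\,\log\frac{p\Delta^2T}{2\log T}.$$

Theorems 1 and 3 determine the minimax coefficient of $\log T$ up to the factor $1-3p-2\Delta$, for every $\tau\ge1/p$.

The hard reservoir mixes slowly switching Markov chains with arms that always pay zero. Slow chains are hard to tell apart, but their good spells can be exploited. The zero arms make the search for good spells just unprofitable.

### 2.3 Impossibility with fewer arms

**Theorem 4.** *Let $p,\Delta\le1/8$ and $\tau>0$. If an algorithm draws at most $\log(T)/(8p\Delta)$ arms for all large horizons $T$, then*
$$\liminf_{T\to\infty}\ \sup_{\mathfrak B_{\Delta,p,\tau}}\frac{R(T)}{\log T}\ge\frac{\tau}{7p\Delta}.$$

**Remark 2.** The algorithm of [7] draws order $\log(T)/p$ arms. For small $\Delta$, Theorem 4 shows that no way of playing those arms avoids the factor $\tau$, even if $\tau$ is known. Algorithm 1 draws at most $1+\Lambda$ arms, which is the smallest possible order.

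## 3 Adapting to the gap

We now withhold $\Delta$ from the learner. The proofs are in Appendix B.

### 3.1 Upper bound

The basic operation is a randomised test of one arm. Fix an even integer $d$, a centre $\hat\mu\in[0,1]$ and a width $x\le1/8$. An *$x$-probe* draws a fresh arm and three independent uniform variables:
$$\theta\in\{\hat\mu-x,\ \hat\mu+5x\},\qquad U\in[0,2],\qquad D\in\{1,\dots,d\}.$$
It pulls the arm until the first $n\ge1$ for which $S_n-n\theta\le U$ or $n=D$.

A probe follows an optimal arm for a long time with probability at least of order $x$, provided $\hat\mu\le\mu^*$. When $\hat\mu$ is accurate and $x$ is small compared with $\Delta$, its expected regret is $O(1+x^2\tau/\Delta)$. Running order $\log(T)/(px)$ probes and optimising over $x$ gives the rate. The algorithm chooses $x$ by measuring the cost of probes, so it never estimates $\Delta$ or $\tau$.

> **Algorithm 2: Probe and Commit**
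>
> **Input:** $p$.
>
> Set $\delta=\min\{1/8,(\log T)^{-1/20}\}$ and $d=2\lceil\delta^{-4}\rceil$. Let $\mathcal X$ be the set of powers of $2$ in $[\delta,1/8]$. Repeat the following cycle until round $T$.
>
> 1. Pull $d$ fresh arms $d^3$ times each. Let $\hat\mu$ be the largest empirical mean.
> 2. For each $x\in\mathcal X$, run $d^3$ $x$-probes. Let $\hat c(x)$ be the average over these probes of the total $\sum(\hat\mu-Y_t)$ incurred in a probe. Choose $\hat x$ minimising $(\hat c(x)^++2)/x$.
> 3. Run $L=\lceil64\log(T)/(p\hat x)\rceil$ $\hat x$-probes. A probe raises an *alarm* if it lasts at least $d/2$ pulls and its first $d/2$ rewards average more than $\hat\mu+\delta$. If there are at least $4\log T$ alarms, start a new cycle.
> 4. Up to $d$ times, draw a fresh arm and play it until its empirical mean falls below $\hat\mu-\delta$.

**Theorem 5.** *There is a universal constant $C$ such that, for all $\Delta\in(0,1]$ and $\tau\ge0$, Algorithm 2 satisfies*
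$$\limsup_{T\to\infty}\ \sup_{\mathfrak B_{\Delta,p,\tau}}\frac{R(T)}{\log T}\le\frac Cp\Big(\frac1\Delta+\sqrt{\frac\tau\Delta}\Big).$$

**Remark 3.** Algorithm 2 never returns to an arm it has left. Theorem 5 therefore also holds for restless arms, which keep evolving when they are not played.

### 3.2 Lower bound

Fix $p$ and $\tau$. Call an algorithm *gap-adaptive* if $R(T)^+=o(T^\alpha)$ for every $\alpha>0$ and every reservoir in $\bigcup_{\Delta'>0}\mathfrak B_{\Delta',p,\tau}$. Algorithm 2 is gap-adaptive.

**Theorem 6.** *Let $p,\Delta\le1/8$ and $\tau\ge0$. There is a reservoir in $\mathfrak B_{\Delta,p,\tau}$ on which every gap-adaptive algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac1{700\,p}\Big(\frac1\Delta+\sqrt{\frac\tau\Delta}\Big).$$

## 4 Conclusion and open questions

With many optimal arms, the rates $\log(T)/(p\Delta)$ and $\sqrt{T/p}$ do not require independent rewards. The first needs only a known gap and some finite memory, and the second needs only stationarity. Memory changes the order of the leading term when the learner must adapt to the gap, and then only through its square root.

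Three questions remain. Theorem 5 is asymptotic and has a large constant, so a practical finite-time version would be valuable. We do not know whether the additive term $\tau/(p\Delta)$ in Theorem 1 is necessary. Finally, our algorithms use the rewards of a misleading arm to pay for the time spent on it. This is of no help in best-arm identification, where we have not determined the effect of memory.

## A Proofs for a known gap

For the $j$-th arm, write $\mu_j$ for its mean, $\Delta_j=\mu^*-\mu_j$ for its gap, $S_j(n)$ for its partial sums, and $N_j$ for its number of pulls by round $T$.

We use the following observation throughout. Condition on all other arms and on the learner's internal randomness. Then it is determined whether arm $j$ is drawn, and $N_j$ is a bounded stopping time for the rewards of arm $j$. Lemmas 4 to 6 are in Appendix C.

### A.1 Upper bounds

Define
$$V_j=\inf_{n\ge1}\frac{S_j(n)}n,\qquad W=\sup_{j\ge1}\min\Big\{1-\frac{j-1}\Lambda,\ V_j\Big\}\in[0,1].$$
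The index of arm $j$ never falls below the $j$-th term of this supremum. Hence *the arm played always has index at least $W$*. In particular, the number $J$ of arms played satisfies
$$J\le1+\Lambda(1-W).\tag{1}$$

**Lemma 1.** *Under the assumption of Theorem 2, $\mathbb P(W<\mu^*-x)\le e^{-p\Lambda x}$ for all $x>0$. Consequently $\mathbb E(\mu^*-W)^+\le1/(p\Lambda)$.*

*Proof.* Let $\theta=\mu^*-x$. We may assume $\theta>0$. At least $\Lambda(1-\theta)$ arms have initial index at least $\theta$. By Lemma 4, each of them independently has $V_j\ge\theta$ with probability at least $px/(1-\theta)$. The probability that none does is at most $e^{-p\Lambda x}$. Integrating over $x$ gives the second claim. ∎

*Proof of Theorem 2.* There is no bonus, so considering the last pull of a played arm gives $S_j(N_j)\ge S_j(N_j-1)\ge(N_j-1)W$. The total reward is therefore at least $(T-J)W$. By (1),
$$T\mu^*-\sum_tY_t\le T(\mu^*-W)+W+\Lambda W(1-W)\le T(\mu^*-W)+1+\Lambda/4 .$$
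Lemma 1 gives $R(T)\le T/(p\Lambda)+1+\Lambda/4=1+\sqrt{T/p}$. ∎

*Proof of Theorem 1.* Define
$$E_j=\{V_i+b_i<\mu^*+b_j\ \text{ for all }i<j\}.$$
This event is independent of arm $j$. The regret is the expectation of $\sum_j(N_j\mu^*-S_j(N_j))$, which we split as
$$\sum_j\mathbf 1_{E_j^c}\big(N_j\mu^*-S_j(N_j)\big)+\sum_j\mathbf 1_{E_j}\big(N_j\mu_j-S_j(N_j)\big)+\sum_j\mathbf 1_{E_j}\Delta_jN_j.\tag{2}$$

**Step 1: Few of the events $E_j$ occur.** For $x\in[0,1]$ we have $\mathbb P(V_i\ge\mu^*-x)\ge px$. This follows from Lemma 4 if $x\le\mu^*$, and is trivial otherwise. Put $s=2/(p\varepsilon)$, so that $pb_j=2/(s+j-1)$. By independence,
$$\mathbb P(E_j)\le\exp\Big(-\sum_{i<j}p(b_i-b_j)\Big)\le\exp\Big(2-2\log\frac{s+j-1}s\Big)=\frac{e^2s^2}{(s+j-1)^2}.$$
Bounding $\mathbb P(E_1)$ by $1$ and summing, we get
$$\sum_j\mathbb P(E_j)\le1+e^2s=1+\frac{2e^2}{p\gamma\Delta}.\tag{3}$$

**Step 2: The first sum.** On $E_j^c$, some $i<j$ has $V_i+b_i\ge\mu^*+b_j$. Arms are opened in order. So whenever $j$ is played, arm $i$ has already been played and has index at least $\mu^*+b_j$. Arm $j$ is thus replayed only when $\hat\mu_j\ge\mu^*$, which gives
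$$N_j\mu^*-S_j(N_j)\le\mu^*\mathbf 1\{N_j\ge1\}.$$
By (1) and Lemma 1, the first sum in (2) has expectation at most
$$\mu^*\,\mathbb EJ\le\mu^*(1-\mu^*)\Lambda+2/p.$$

**Step 3: The second sum.** Condition on the other arms and on the law of arm $j$. By Lemma 5(a), the $j$-th term has expectation at most $\tau\,\mathbb P(E_j)$.

**Step 4: The third sum.** By Lemma 1, the event $\{W<\mu^*-(1-2\gamma)\Delta\}$ has probability at most $1/T$. The third sum is at most $T$, so this event contributes at most $1$.

Outside this event, arm $j$ is replayed only when $\hat\mu_j\ge W-\varepsilon\ge\theta$, where $\theta=\mu^*-(1-\gamma)\Delta$. Hence
$$N_j\le\sigma_j:=T\wedge\min\{n\geq1:S_j(n)<n\theta\}.$$
A sub-optimal arm has $\theta-\mu_j\ge\gamma\Delta_j$, so Lemma 5(c) gives $\mathbb E[\Delta_j\sigma_j]\le(1+\tau)/\gamma$. Since $\Delta_j\sigma_j$ is independent of $E_j$, the third sum has expectation at most $1+\frac{1+\tau}\gamma\sum_j\mathbb P(E_j)$.

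**Step 5: Conclusion.** Using (3),
$$R(T)\le\mu^*(1-\mu^*)\Lambda+\frac3p+\Big(\tau+\frac{1+\tau}\gamma\Big)\Big(1+\frac{2e^2}{p\gamma\Delta}\Big).$$
As $\gamma\le1/4$, the last two terms total at most
$$\Big(\frac3{16}+\frac54\Big(\frac14+2e^2\Big)\Big)\frac{1+\tau}{\gamma^2p\Delta}\le\frac{20(1+\tau)}{\gamma^2p\Delta}.\qquad∎$$

### A.2 Lower bounds

We use the Bretagnolle–Huber inequality [20, Theorem 14.2]: for any event $E$,
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$

Let $p,\Delta\le1/8$, $q\in[p,1-p]$ and $h>0$. Put $\kappa=1/(1+h)$ and $\theta_\pm=\frac12\pm\Delta$. Let $P_\pm$ be the law of the following chain on $\{0,1\}$. It starts from $\mathrm{Ber}(\theta_\pm)$. At each step it is redrawn from $\mathrm{Ber}(\theta_\pm)$ with probability $\kappa$, and otherwise repeats its value. This chain is stationary, with memory at most $\sum_{k\ge1}(1-\kappa)^k=h$.

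Define two reservoirs in $\mathfrak B_{\Delta,p,h}$ by giving each arm a hidden label.

| Label | Probability | Under $\nu$ | Under $\nu'$ |
|---|---|---|---|
| constant | $p$ | always $1/2$ | always $1/2$ |
| marked chain | $p$ | $P_-$ | $P_+$ |
| unmarked chain | $q-p$ | $P_-$ | $P_-$ |
| zero | $z:=1-p-q$ | always $0$ | always $0$ |

For a given algorithm, let $R,R'$ be its regrets under $\nu,\nu'$, and let $A,A'$ be the expected numbers of arms it draws.

**Lemma 2.** *Let $w=(qh-z)^+$. There is $g\in[2\Delta\kappa,\,2\Delta/h]$ such that*
$$R+R'+w(A+A')\ge\frac{\Delta T}4\exp\Big(-\frac{2pg}qR-pA\Big(\frac{2\Delta}{1-2\Delta}-\frac{gz}q\Big)\Big).$$

*Proof.* **Step 1: One chain.** Put
$$\rho=\log\frac{\theta_+}{\theta_-},\qquad g=\log\frac{1-\kappa\theta_-}{1-\kappa\theta_+}.$$
The inequalities $1-1/u\le\log u\le u-1$ give the stated range of $g$. We have $g\le\rho$ because $\kappa\le1$. Also $\rho\le4\Delta/(1-4\Delta^2)$, so $\theta_+\rho\le2\Delta/(1-2\Delta)$.

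For a path $x_1,\dots,x_n$, write $s_i=2x_i-1$. Its log-likelihood ratio is
$$\log\frac{P_-}{P_+}(x_1,\dots,x_n)=-\rho s_1-\sum_{i<n}\Big(\rho\,\frac{s_{i+1}-s_i}2+g\,\frac{s_i+s_{i+1}}2\Big)=-g\sum_{i\le n}s_i-(\rho-g)\frac{s_1+s_n}2 .$$
This is at most
$$2g\sum_{i\le n}\big(\tfrac12-x_i\big)+\rho(1-x_1).\tag{4}$$

**Step 2: The divergence.** Compare the laws, under $\nu$ and $\nu'$, of the history together with the labels of the arms drawn. Their divergence is the $\nu$-expectation of the sum of the log-likelihood ratios of the marked chains. Under $\nu$ the marks do not affect the rewards, so this is $p/q$ times the same expectation over all chains.

Let $R_c$ be the part of $R$ incurred on chains. On average $qA$ chains and $zA$ zero arms are drawn, so $R\ge R_c+zA/2$. By (4),
$$\mathrm{KL}\le\frac pq\big(2gR_c+qA\theta_+\rho\big)\le\frac{2pg}qR+pA\Big(\frac{2\Delta}{1-2\Delta}-\frac{gz}q\Big).$$

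**Step 3: The test.** Under $P_\pm$, the process $S_n-n\theta_\pm+h(X_n-\theta_\pm)$, $n\geq1$, is a centred martingale. Hence $\mathbb E[S_N-N\theta_\pm]\le h\theta_\pm$ for every bounded stopping time $N\ge1$.

Let $T_c$ and $T_0$ count the pulls of constant arms and of zero arms. We have $\mathbb ET_0\ge zA$ and $\mathbb E'T_0\ge zA'$. Therefore
$$R\ge\Delta\,\mathbb E[T-T_c]+\theta_-\big(\mathbb ET_0-qhA\big)\ge\Delta\,\mathbb E[T-T_c]-wA,$$
$$R'\ge\Delta\,\mathbb E'T_c+\theta_+\big(\mathbb E'T_0-qhA'\big)\ge\Delta\,\mathbb E'T_c-wA'.$$
Adding these gives
$$R+R'+w(A+A')\ge\frac{\Delta T}2\big(\mathbb P(T_c\le T/2)+\mathbb P'(T_c>T/2)\big).$$
The Bretagnolle–Huber inequality and Step 2 finish the proof. ∎

*Proof of Theorem 3.* Take $q=p$ and $\kappa=p/((1-2p)(1-2\Delta))<1$. Then $z=1-2p$ and $ph=(1-2p)(1-2\Delta)-p$. It follows that
$$w=0,\qquad\frac{1-3p-2\Delta}p\le h\le\frac1p\le\tau,\qquad\frac{gz}q\ge\frac{2\Delta}{1-2\Delta}.$$
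By Lemma 2, $\bar R=\max(R,R')$ is positive and satisfies $\bar R\ge\frac{\Delta T}8e^{-4\Delta\bar R/h}$.

If $\bar R\ge\frac h{4\Delta}\log T$, the claim holds. Otherwise,
$$\bar R\ge\frac h{4\Delta}\log\frac{\Delta T}{8\bar R}\ge\frac h{4\Delta}\log\frac{p\Delta^2T}{2\log T}.$$
This proves the claim when the last logarithm is positive. When it is not, the claim follows from $\bar R>0$. ∎

*Proof of Theorem 4.* Take $q=1-p$ and $h=\tau$, so that $z=0$ and $w\le\tau$. Since $A,A'\le\log(T)/(8p\Delta)$, we have $2p\Delta A/(1-2\Delta)\le\frac13\log T$.

Suppose that $\max(R,R')\le c\log T$ for some $c>0$ and arbitrarily large $T$. For these $T$, Lemma 2 gives
$$O(\log T)\ge\frac\Delta4\,T^{\,2/3-4p\Delta c/((1-p)\tau)}.$$
The exponent cannot be positive. Hence $c\ge(1-p)\tau/(6p\Delta)\ge\tau/(7p\Delta)$. ∎

## B Proofs for an unknown gap

### B.1 Upper bound

For a fixed centre $\hat\mu$, let $c(x)$ be the expectation of $\sum(\mu^*-Y_t)$ over one $x$-probe.

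**Lemma 3.** *Consider a reservoir in $\mathfrak B_{\Delta,p,\tau}$. If $|\hat\mu-\mu^*|\le x\le\Delta/24$, then*
$$c(x)\le2+24x^2(1+\tau)/\Delta.$$

*Proof.* Fix the law of the arm, with mean $\mu$. Let $r(\theta)$ be the expected regret of the probe at level $\theta$. Write $\xi_k=X_k-\theta\in[-2,2]$ and $Z_n=S_n-n\theta$.

**Step 1: Superposing the starting times.** Let $M_n=\min_{1\le k\le n}Z_k\le2$. Given the rewards, pull number $n+1$ takes place with probability $\frac{M_n^+}2\cdot\frac{d-n}d$, for $1\le n<d$. Thus
$$r(\theta)=\mu^*-\mu+\frac1{2d}\sum_{n=1}^{d-1}(d-n)\,\mathbb E\big[M_n^+(\mu^*-X_{n+1})\big].$$

Introduce Lindley's process $H_t=Z_t-\min_{0\le k\le t}Z_k$. It satisfies $H_0=0$ and $H_{t+1}=(H_t+\xi_{t+1})^+$. Telescoping gives
$$H_t=\sum_{s=0}^{t-1}\Big(\min_{s<k\le t}Z_k-\min_{s\le k\le t}Z_k\Big)=\sum_{s=0}^{t-1}\Big(\min_{s<k\le t}(Z_k-Z_s)\Big)^+ .$$
The $s$-th term is $M_{t-s}^+$ computed for the sequence shifted by $s$. By stationarity,
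$$\mathbb E[H_t(\mu^*-X_{t+1})]=\sum_{n=1}^t\mathbb E[M_n^+(\mu^*-X_{n+1})].$$
Summing over $t<d$, we obtain the identity
$$r(\theta)=\mu^*-\mu+\frac1{2d}\sum_{t=0}^{d-1}\mathbb E\big[H_t(\mu^*-X_{t+1})\big].$$

Now $\mu^*-X_{t+1}=(\mu^*-\theta)-\xi_{t+1}$. Summing $H_{t+1}^2\le H_t^2+2H_t\xi_{t+1}+4$ yields $-\sum_{t<d}H_t\xi_{t+1}\le2d-H_d^2/2$. With $F(\theta)=\frac1d\sum_{t<d}\mathbb EH_t\ge0$, we conclude that
$$r(\theta)\le2+\frac12\Big((\mu^*-\theta)F(\theta)-\frac{\mathbb EH_d^2}{2d}\Big).\tag{5}$$

**Step 2: Optimal arms.** Let $\mu=\mu^*$ and $y=\mu^*-\theta$. If $y\le0$, then (5) gives $r(\theta)\le2$.

If $y>0$, write $\mathbb EH_t=yt+i_t$, where $i_t=-\mathbb E\min_{0\le k\le t}Z_k$ is nonnegative and nondecreasing. Then $F(\theta)\le yd/2+i_d$. By Jensen's inequality,
$$\frac{\mathbb EH_d^2}{2d}\ge\frac{(yd+i_d)^2}{2d}\ge y\Big(\frac{yd}2+i_d\Big)\ge yF(\theta).$$
So again $r(\theta)\le2$.

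**Step 3: Sub-optimal arms.** Let $\theta_1=\hat\mu-x$ and $\theta_2=\hat\mu+5x$. We compare $F(\theta_1)$ with $F(\theta_2)$. In this step, $H_t$ and $\xi_t$ refer to $\theta_1$ unless the level is shown. Define
$$u_t=t-\max\{s\le t:H_s=0\},\qquad v_s=(d-s)\wedge\min\{k\ge0:H_{s+k}=0\}.$$
We have $H_t(\theta)=\max_{s\le t}(S_t-S_s-(t-s)\theta)$, and at $\theta_1$ the maximum is attained at $s=t-u_t$. Hence
$$H_t(\theta_1)\le H_t(\theta_2)+6x\,u_t.$$
Moreover $\sum_{t<d}u_t=\sum_{s<d}v_s$, since both sides count the intervals $[s,t]\subset[0,d-1]$ on which $H$ is positive.

The time $s+v_s$ is a stopping time, and $H_s+\xi_{s+1}+\dots+\xi_{s+v_s}\ge-2$. By Lemma 5(b),
$$(\theta_1-\mu)\,\mathbb Ev_s\le\mathbb EH_s+2+2\tau .$$
Since $\theta_1-\mu\ge\Delta-2x\ge\Delta/2$, these facts combine to
$$F(\theta_1)\le F(\theta_2)+\frac{12x}\Delta\big(F(\theta_1)+2+2\tau\big).$$
As $12x/\Delta\le1/2$, we get $F(\theta_1)\le2F(\theta_2)+48x(1+\tau)/\Delta$.

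Finally, $\mu^*-\theta_1\le2x$ and $\mu^*-\theta_2\le-4x$. So (5) gives
$$\frac{r(\theta_1)+r(\theta_2)}2\le2+\frac{2xF(\theta_1)-4xF(\theta_2)}4\le2+\frac{24x^2(1+\tau)}\Delta .$$
Averaging over the law of the arm proves the lemma. ∎

*Proof of Theorem 5.* All asymptotic statements below are as $T\to\infty$, uniformly over $\mathfrak B_{\Delta,p,\tau}$. Note that $\delta\to0$, and that $d$ has the order of $\delta^{-4}$ and of $(\log T)^{1/5}$. We refer to the four parts of a cycle as stages. Put
$$x_*=\tfrac1{24}\min\big\{\Delta,\sqrt{\Delta/(1+\tau)}\big\}.$$

**Step 1: Reduction to one cycle.** The algorithm makes a sequence of *visits*, each to a fresh arm. Let it run past round $T$, and stop it only when a visit in stage 4 reaches $T$ pulls. Let $r_i$ be the expected regret of the complete $i$-th visit, given the earlier visits.

By Lemma 5(b), the part after round $T$ of the visit then in progress has expected regret at least $-2\tau$. Hence
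$$R(T)\le2\tau+\mathbb E\sum_ir_i\,\mathbf 1\{\text{visit $i$ starts by round }T\}\le2\tau+\mathbb E\sum_ir_i^+.$$
The cycles are independent and identically distributed until the process stops. Let $\Gamma$ be the expectation of $\sum r_i^+$ over one cycle, and let $\pi$ be the probability that a cycle is the last. Then $R(T)\le2\tau+\Gamma/\pi$.

**Step 2: Estimation and tuning.** Let $G$ be the event that $|\hat\mu-\mu^*|\le1/d$ and that $|\hat c(x)-c(x)|\le2$ for all $x\in\mathcal X$.

A probe lasts at most $d$ pulls. So when $|\hat\mu-\mu^*|\le1/d$, the conditional mean of $\hat c(x)$ is within $1$ of $c(x)$. Lemma 6 and Hoeffding's inequality give
$$\mathbb P(G^c)\le(1-p)^d+2d\,e^{-d/(4+8\tau)}+2|\mathcal X|e^{-d/2}.$$
This decays faster than any power of $1/d$.

For large $T$, the set $\mathcal X$ contains some $x_0\in(x_*/2,x_*]$, and $1/d\le x_0$. On $G$, Lemma 3 gives $c(x_0)\le3$. Therefore, on $G$,
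$$\frac{c(\hat x)^+}{\hat x}\le\frac{\hat c(\hat x)^++2}{\hat x}\le\frac{\hat c(x_0)^++2}{x_0}\le\frac7{x_0}\le\frac{14}{x_*}.\tag{6}$$

**Step 3: A low estimate is rejected.** Put $\beta=\exp(-d\delta^2/(32+64\tau))$, which is $o(\delta)$. By Lemma 6, $\beta$ bounds the probability that the first $d/2$ rewards of an arm average at least $\delta/2$ above its mean. The same holds below the mean.

Condition on stages 1 and 2, and suppose that $\hat\mu<\mu^*-2\delta$. A probe of stage 3 raises an alarm if all of the following hold:

- its arm is optimal, $\theta=\hat\mu-\hat x$ and $D\ge d/2$;
- $U<M_d$;
- the first $d/2$ rewards of the arm average more than $\mu^*-\delta$.

The first condition has probability at least $p/4$. Given the first, Lemma 4 shows that the second has probability at least $(\hat x+2\delta)/2$, while the third fails with probability at most $\beta$. For large $T$, each probe thus raises an alarm with probability at least $p\hat x/8$.

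The number of alarms is binomial with mean at least $8\log T$. By Chernoff's inequality, stage 4 is reached with probability at most $1/T$.

**Step 4: An accurate estimate is kept.** On $G$ we have $|\hat\mu-\mu^*|\le\delta/2$, so each probe raises an alarm with probability at most $\beta$. By Markov's inequality, stage 3 ends the cycle with probability at most
$$\frac{L\beta}{4\log T}=O\Big(\frac\beta{p\delta}\Big)=o(1).$$
By Lemma 4, each arm of stage 4 is then kept forever with probability at least $p\delta/2$. Since $d\delta\to\infty$, we get $\pi=1-o(1)$.

**Step 5: The cost of a cycle.** Stages 1 and 2 use at most $(1+|\mathcal X|)d^4=o(\log T)$ pulls.

Stage 3 contributes $L\,c(\hat x)^+$. On $G$, this is at most $896\log(T)/(px_*)+d$ by (6). It is always $O(d\log(T)/(p\delta))$, so the event $G^c$ contributes $o(\log T)$.

For stage 4, suppose first that $\hat\mu\ge\mu^*-2\delta$. For large $T$ the threshold $\hat\mu-\delta$ is at least $\mu^*-\Delta/2$. It therefore exceeds the mean of any sub-optimal arm by at least half of that arm's gap. Lemma 5(a) and (c) give $r_i\le\tau+2(1+\tau)$, for a total of $O(d)$. If instead $\hat\mu<\mu^*-2\delta$, the total is at most $dT$, and by Step 3 it is incurred with probability at most $1/T$.

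Altogether, $\Gamma\le896\log(T)/(px_*)+o(\log T)$. Since $1/x_*\le24(1/\Delta+\sqrt{\tau/\Delta})$, Steps 1 and 4 complete the proof. ∎

### B.2 Lower bound

*Proof of Theorem 6.* **Step 1: The reservoir.** Choose integers $k$ and $m$ as follows.

- If $\tau<1/\Delta$, let $k=0$ and $m=\lfloor\Delta^{-2}\rfloor$.
- If $\tau\ge1/\Delta$, let $k=\lceil\tau\rceil$ and $m=\lfloor k/(4\Delta)\rfloor$.

In both cases $m\ge\max(16,2k)$, and
$$\sqrt m\ge\frac1{2\sqrt8}\Big(\frac1\Delta+\sqrt{\frac\tau\Delta}\Big).\tag{7}$$

Put $x=1/\sqrt m$. An *impostor* follows a schedule of period $2m$, started at a uniformly random hidden phase. In each period it pays $0$ on $k$ consecutive pulls, and independent $\mathrm{Ber}(\frac12-x)$ rewards on the others.

An impostor is stationary, with mean $(\frac12-x)(1-\frac k{2m})\le\frac12-\Delta$. Given the phase, its rewards are independent, and their centred means sum to at most $k/2$ in absolute value over any interval. Its memory is therefore at most $k/2\le\tau$. With probability at least $1/4$, its first $m$ pulls avoid the scheduled zeros.

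Let $\nu$ consist of i.i.d. $\mathrm{Ber}(1/2)$ arms with probability $2p$, and of impostors otherwise. Then $\nu\in\mathfrak B_{\Delta,p,\tau}$. Under $\nu$, let $R$ be the regret and $A$ the expected number of arms drawn. Let $K$ be the expected number of optimal arms pulled at least $m$ times.

Given the types and phases of the arms, every pull has nonnegative expected regret. Counting only first pulls gives $R\ge\Delta A/2$.

**Step 2: Following optimal arms is expensive.** Fix $j$, and condition on the other arms and on the learner's randomness. Let $N=N_j\wedge m$. Let $P_0$ and $P_x$ denote probability when arm $j$ is i.i.d. $\mathrm{Ber}(\frac12)$ and i.i.d. $\mathrm{Ber}(\frac12-x)$, respectively. Write $\mathrm{kl}$ for the divergence between Bernoulli laws.

The chain rule and data processing (see [11]) give
$$\mathrm{kl}\big(P_x(N=m),P_0(N=m)\big)\le\mathrm{kl}\big(\tfrac12-x,\tfrac12\big)\,E_xN\le4E_xN/m .$$
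The variational formula for the divergence gives
$$\mathrm{kl}(a,b)\ge-a\log2-\log(1-b/2)\ge b/2-a\log2.$$
Since $P_x(N=m)\le E_xN/m$, we obtain $P_0(N=m)\le10E_xN/m$.

With probability at least $(1-2p)/4\ge1/8$, arm $j$ is an impostor whose first $m$ pulls avoid the scheduled zeros. So its contribution to the regret is at least
$$\frac x8\,E_xN\ge\frac{\sqrt m}{80}\,P_0(N=m).$$
Its contribution to $K$ is $2p\,P_0(N=m)$. Taking expectations and summing over $j$ gives $K\le160pR/\sqrt m$.

**Step 3: Many optimal arms must be followed.** For $\eta\in(0,1/4)$, obtain $\nu'$ from $\nu$ by replacing half of the mass of $\mathrm{Ber}(\frac12)$ arms by $\mathrm{Ber}(\frac12+\eta)$ arms. Then $\nu'\in\mathfrak B_{\eta,p,\tau}$.

Compare the laws, under $\nu$ and $\nu'$, of the history together with a record of which drawn arms are impostors. The log-likelihood ratio is
$$\sum_j\log\frac2{1+\lambda_j},$$
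where the sum runs over the drawn arms that are not impostors, and $\lambda_j$ is a product of $N_j$ factors $1\pm2\eta$. Every term is at most $\log2$. If $N_j<m$, the term is also at most $\zeta=m\log\frac1{1-2\eta}$.

Fix $\eta$, independently of $T$, so small that $2\zeta/\Delta\le9p/\sqrt m$. Then
$$\mathrm{KL}\le K\log2+\zeta A\le120\,pR/\sqrt m.\tag{8}$$

Consider the event $B=\{\sum_tY_t\ge T(1+\eta)/2\}$. Under $\nu$, every reward has conditional mean at most $1/2$. The Azuma–Hoeffding inequality gives $\mathbb P(B)\le e^{-\eta^2T/2}$.

Under $\nu'$, the conditional regrets of the pulls are nonnegative, and their sum has mean $R'$, the regret under $\nu'$. Markov's inequality and Azuma–Hoeffding give
$$\mathbb P'(B^c)\le\frac{4R'}{\eta T}+e^{-\eta^2T/8}.$$

For a gap-adaptive algorithm, $\mathbb P(B)+\mathbb P'(B^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality then yields $\mathrm{KL}\ge(1-o(1))\log T$. The theorem follows from (7) and (8), since $240\sqrt8<700$. ∎

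## C Technical lemmas

Here $X_1,X_2,\dots$ is a stationary sequence in $[0,1]$ with mean $\mu$. We write $\bar S_n=S_n-n\mu$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Stopping times may use independent randomisation.

**Lemma 4 (Maximal ergodic inequality).** *For real $\theta$, let $M_n=\min_{1\le k\le n}(S_k-k\theta)$. Then $\mathbb EM_n^+\ge\mu-\theta$. If $\theta<\mu$, then*
$$\mathbb P\big(S_n\ge n\theta\text{ for all }n\big)\ge\frac{\mu-\theta}{1-\theta}.$$

*Proof.* Set $M_0=0$, and let $M_n'$ denote the same quantity for the shifted sequence. Then $M_n=X_1-\theta-(M_{n-1}')^-$. By stationarity, and because $M_n^-$ is nondecreasing,
$$\mathbb EM_n^+=\mathbb EM_n+\mathbb EM_n^-=\mu-\theta+\mathbb E[M_n^--M_{n-1}^-]\ge\mu-\theta .$$
For the second claim, use $M_n^+\le(1-\theta)\mathbf 1\{M_n>0\}$ and let $n\to\infty$. ∎

**Lemma 5 (Optional stopping).** *Suppose the memory is at most $\tau$, and let $N$ be a bounded stopping time.*

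*(a) We have $|\mathbb E\bar S_N|\le\tau$.*

*(b) If $N\ge n$, then $|\mathbb E[\bar S_N-\bar S_n\mid\mathcal F_n]|\le2\tau$.*

*(c) If $\mu<\theta\le1$ and $N=T\wedge\min\{n\ge1:S_n<n\theta\}$, then $\mathbb EN\le(1+\tau)/(\theta-\mu)$.*

*Proof.* Let $n'$ be a deterministic bound on $N$. Splitting according to the value of $N$ gives $|\mathbb E[\bar S_{n'}-\bar S_N\mid\mathcal F_N]|\le\tau$. Part (a) follows because $\mathbb E\bar S_{n'}=0$. Part (b) follows because $|\mathbb E[\bar S_{n'}-\bar S_n\mid\mathcal F_n]|\le\tau$.

In (c) we have $S_N\ge S_{N-1}\ge(N-1)\theta\ge N\theta-1$. Taking expectations and using (a) gives $\theta\,\mathbb EN-1\le\mu\,\mathbb EN+\tau$. ∎

**Lemma 6 (Concentration).** *Suppose the memory is at most $\tau$. For $\epsilon\in(0,1]$ and either sign,*
$$\mathbb P(\pm\bar S_n\ge n\epsilon)\le\exp\Big(-\frac{n\epsilon^2}{4+8\tau}\Big).$$

*Proof.* For $|\lambda|\le1$, put $\phi_n=\mathbb Ee^{\lambda\bar S_n}$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
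$$\phi_n\le1+\lambda\sum_{k=1}^n\mathbb E\big[e^{\lambda\bar S_{k-1}}(X_k-\mu)\big]+\lambda^2\sum_{k=0}^{n-1}\phi_k .$$
By summation by parts, the middle sum equals
$$\sum_{i=1}^{n-1}\mathbb E\big[(e^{\lambda\bar S_i}-e^{\lambda\bar S_{i-1}})(\bar S_n-\bar S_i)\big].$$
Condition the $i$-th term on $\mathcal F_i$ and use $|e^y-1|\le2|y|$ on $[-1,1]$. Its absolute value is at most $2|\lambda|\tau\phi_{i-1}$. Hence
$$\phi_n\le1+\lambda^2(1+2\tau)\sum_{k<n}\phi_k.$$
Induction gives $\phi_n\le(1+\lambda^2(1+2\tau))^n\le e^{n\lambda^2(1+2\tau)}$. Markov's inequality with $\lambda=\pm\epsilon/(2+4\tau)$ proves the claim. ∎
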